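# A SHORT PROOF THAT MARKOVIAN CONDITIONAL GAUSSIAN DISTRIBUTIONS ARE GIBBSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lauritzen and Wermuth showed that a conditional Gaussian distribution, with positive cell probabilities and regular covariance matrices, is Markovian with respect to a finite undirected graph if and only if its discrete, linear and quadratic interactions can be confined to complete sets. We prove this, including the homogeneous case, by one induction on the number of variables left free in the log density. The three kinds of interaction are treated together, and neither Möbius inversion nor the general Hammersley–Clifford theorem is used. The induction is a reduced form of one employed by Ripley and Kelly for point processes.

*AMS subject classifications.* Primary 62H22; secondary 60G60.

*Key words and phrases.* CG-distributions, conditional independence, Gibbs distributions, Hammersley–Clifford theorem, mixed interactions.

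**1. Introduction.** The aim of this note is to simplify the proof of the key result of Lauritzen and Wermuth (1989), their Proposition 3.1. That result translates the missing edges of an undirected graph into vanishing interactions of a conditional Gaussian (CG) distribution, and it underlies their models for mixed qualitative and quantitative variables.

The idea can be seen with two discrete variables $I,J$ that are independent given a continuous variable $Y$. If $i^*$ and $j^*$ are fixed levels, the log density $\ell$ satisfies

$$\ell(i,j,y)=\ell(i^*,j,y)+\ell(i,j^*,y)-\ell(i^*,j^*,y).$$

Each term on the right is quadratic in $y$, because $\ell$ is, and none involves both $i$ and $j$. The identity is therefore already an expansion of the required kind. For a larger graph we apply it again to any term that still involves two nonadjacent variables.

The equivalence of Markov and Gibbs properties for general positive distributions is due to Hammersley and Clifford (1971), whose method was to fix variables at reference values; see Clifford (1990). Other proofs were given by Grimmett (1973), Besag (1974) and Speed (1979), and more recently by Sergeant-Perthuis (2019) and Borkar (n.d.). The closest to ours is that of Ripley and Kelly (1977) for point processes, and the recursion (3.1) below is the logarithmic counterpart of theirs.

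In the CG case more than a factorization is needed, since the constant, linear and quadratic parts of the log density must each have a restricted expansion. Our simplification is to carry out the induction inside the vector space of such expansions. It then suffices to check membership of that space. No interaction has to be defined by a formula and afterwards shown to vanish.

Section 2 contains the definitions, Section 3 the proof and Section 4 a comparison with earlier arguments. A routine point about null sets is settled in the Appendix.

**2. CG-distributions and their interactions.** Let $V=\Delta\cup\Gamma$ be a finite set of variables, discrete in $\Delta$ and continuous in $\Gamma$. Either set may be empty. Points of the sample space are written

$$x=(i,y)\in\mathscr X=\mathscr I\times\mathbb R^\Gamma,\qquad \mathscr I=\prod_{\delta\in\Delta}\mathscr I_\delta,$$

where each $\mathscr I_\delta$ is finite, and $x_a$ denotes the coordinates of $x$ in $a\subseteq V$. Densities refer to the product of counting measure and Lebesgue measure. A *CG-distribution* has a positive density $f$ whose logarithm is

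$$\ell(i,y)=g(i)+h(i)^{\mathrm T}y-\tfrac12\,y^{\mathrm T}K(i)\,y, \tag{2.1}$$

with each $K(i)$ symmetric and positive definite. It is *homogeneous* if $K$ does not depend on $i$.

Let $\mathcal G$ be an undirected graph on $V$. A set is *complete* if any two distinct vertices in it are adjacent. Thus the empty set is complete, and so is any subset of a complete set. A distribution is *$\mathcal G$-Markovian* if

$$X_\alpha\perp\!\!\!\perp X_\beta\mid X_{V\setminus\{\alpha,\beta\}}$$

for all distinct nonadjacent $\alpha$ and $\beta$.

Denote by $\mathscr W$ the set of functions on $\mathscr X$ that can be written as

$$\sum_{d\subseteq\Delta}\Big\{\lambda_d(i_d)+\sum_{\gamma\in\Gamma}\eta_d(i_d)_\gamma\,y_\gamma-\tfrac12\sum_{\gamma,\mu\in\Gamma}\Psi_d(i_d)_{\gamma\mu}\,y_\gamma y_\mu\Big\}, \tag{2.2}$$

where the matrices $\Psi_d$ are symmetric and the *interactions* $\lambda,\eta,\Psi$ satisfy

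$$\begin{aligned}
\lambda_d&\equiv0&&\text{if } d \text{ is not complete},\\
(\eta_d)_\gamma&\equiv0&&\text{if } d\cup\{\gamma\} \text{ is not complete},\\
(\Psi_d)_{\gamma\mu}&\equiv0&&\text{if } d\cup\{\gamma,\mu\} \text{ is not complete}.
\end{aligned} \tag{2.3}$$

A CG-distribution is *$\mathcal G$-Gibbsian* if $\ell\in\mathscr W$. Since a polynomial in $y$ determines its coefficients, this means that $g=\sum\lambda_d$, $h=\sum\eta_d$ and $K=\sum\Psi_d$ with (2.3) satisfied, which is the definition of Lauritzen and Wermuth. For the homogeneous case, let $\mathscr W_0\subseteq\mathscr W$ consist of the functions having such an expansion with $\Psi_d\equiv0$ for all $d\ne\varnothing$.

Members of $\mathscr W$ need not be log densities. The restrictions on them are all linear, so *$\mathscr W$ and $\mathscr W_0$ are vector spaces.*

From probability theory we need only the following familiar fact, which is verified in the Appendix.

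**LEMMA 2.1.** *Let $f$ be a positive continuous density on $\mathscr X$ and let $\alpha\neq\beta$. Write $x=(s,t,z)$ with $s=x_\alpha$ and $t=x_\beta$. Then $X_\alpha\perp\!\!\!\perp X_\beta\mid X_{V\setminus\{\alpha,\beta\}}$ if and only if $f(s,t,z)=A(s,z)B(t,z)$ almost everywhere, for some nonnegative measurable $A$ and $B$. In that case*

$$f(s,t,z)\,f(s',t',z)=f(s',t,z)\,f(s,t',z)\qquad\text{for all } s,s',t,t',z. \tag{2.4}$$

**3. Equivalence of the Markov and Gibbs properties.** We can now state and prove the result.

**PROPOSITION 3.1** (Lauritzen and Wermuth). *For any undirected graph $\mathcal G$ on $V$, a CG-distribution is $\mathcal G$-Markovian if and only if it is $\mathcal G$-Gibbsian. A homogeneous CG-distribution is $\mathcal G$-Markovian if and only if $\ell\in\mathscr W_0$.*

PROOF. If $\ell\in\mathscr W$ and $\alpha,\beta$ are nonadjacent, no nonzero term of (2.2) involves both $x_\alpha$ and $x_\beta$. Hence $f$ factorizes as in Lemma 2.1, and the distribution is Markovian.

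Conversely, let the distribution be Markovian. Fix a point $x^*=(i^*,0)$ and define the *sections*

$$\ell_a(x)=\ell(x_a,x^*_{V\setminus a}),\qquad a\subseteq V.$$

We show by induction on $|a|$ that $\ell_a\in\mathscr W$. Since $\ell_V=\ell$, this suffices.

If $a$ is complete, as it is when $a=\varnothing$, put $d=a\cap\Delta$ and $j=(i_d,i^*_{\Delta\setminus d})$. By (2.1),

$$\ell_a(x)=g(j)+\sum_{\gamma\in a\cap\Gamma}h(j)_\gamma\,y_\gamma-\tfrac12\sum_{\gamma,\mu\in a\cap\Gamma}K(j)_{\gamma\mu}\,y_\gamma y_\mu .$$

The coefficients depend only on $i_d$, and the sets $d$, $d\cup\{\gamma\}$ and $d\cup\{\gamma,\mu\}$ that occur are subsets of $a$, hence complete. Thus $\ell_a\in\mathscr W$.

If $a$ is not complete, choose distinct nonadjacent $\alpha,\beta\in a$. Apply (2.4) with $(s,t,z)=(x_a,x^*_{V\setminus a})$, $s'=x^*_\alpha$ and $t'=x^*_\beta$, and take logarithms:

$$\ell_a=\ell_{a\setminus\{\alpha\}}+\ell_{a\setminus\{\beta\}}-\ell_{a\setminus\{\alpha,\beta\}}. \tag{3.1}$$

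The three sections on the right belong to $\mathscr W$ by induction, and therefore so does $\ell_a$.

If $K$ is constant, the quadratic coefficients of a complete section are constant and can be assigned to $\Psi_\varnothing$. The same induction then takes place in $\mathscr W_0$. □

As an illustration, let $\mathcal G$ be the cycle with edges $12$, $23$, $34$ and $14$, each variable being of either type. The missing edge $13$ gives $\ell=\ell_{234}+\ell_{124}-\ell_{24}$. Using the missing edge $24$ in each of these terms, we get

$$\ell=\ell_{12}+\ell_{23}+\ell_{34}+\ell_{14}-\ell_1-\ell_2-\ell_3-\ell_4+\ell_\varnothing .$$

Interactions satisfying (2.3) are read off as the coefficients of $1$, $y_\gamma$ and $y_\gamma y_\mu$ in these nine sections.

Proposition 3.1 asserts that some expansion satisfies (2.3). The original proof shows this for one particular expansion. That information is also easily recovered, and not only for that choice.

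**COROLLARY 3.2.** *For $d\subseteq\Delta$, let $P_d$ be a linear operator on the real functions on $\mathscr I$ that annihilates every function not depending on $i_\delta$ for some $\delta\in d$. For a $\mathcal G$-Markovian CG-distribution, the functions $\lambda_d=P_dg$, $\eta_d=P_dh$ and $\Psi_d=P_dK$, formed entry by entry, satisfy* (2.3).

PROOF. By Proposition 3.1, $K_{\gamma\mu}$ is a sum of functions of $i_e$, over sets $e\subseteq\Delta$ with $e\cup\{\gamma,\mu\}$ complete. If $d\cup\{\gamma,\mu\}$ is not complete, none of these sets contains $d$, so $P_d$ annihilates every summand. The same reasoning applies to $g$ and $h_\gamma$. □

The corollary covers $P_d=\prod_{\delta\in d}(1-S_\delta)\prod_{\delta\in\Delta\setminus d}S_\delta$, where $S_\delta$ either sets $i_\delta=i^*_\delta$ or averages over $i_\delta$. The first choice gives the interactions (B.2) of Lauritzen and Wermuth. The second gives the usual interactions with zero sums.

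**REMARK 3.3.** The form (2.1) enters the induction only for complete sections. For any positive continuous Markovian density on $\mathscr X$, the recursion (3.1) shows that $\log f$ is an integer linear combination of its sections on complete sets. This is the Hammersley–Clifford factorization for such densities.

**4. Relation to earlier proofs.** The proof in Appendix B of Lauritzen and Wermuth (1989) defines three families of interactions by alternating sums, and applies Möbius inversion to see that they add up to $g$, $h$ and $K$. It then recovers the coefficients from values of the log density through four formulae, (B.3)–(B.6). Finally it verifies (2.3) separately for incomplete $d$, $d\cup\{\gamma\}$ and $d\cup\{\gamma,\mu\}$. Of all this we retain only the reference point and the cross-product identity (2.4).

One may instead prove the general Hammersley–Clifford theorem first and then show that the factors can be taken to be of CG form. The standard proof of the general theorem [Grimmett (1973), Lauritzen (1996)] needs an inversion formula and a cancellation in alternating sums. Besag (1974) expands the log density in terms of increasing order and shows successively that those on incomplete sets vanish. Hammersley and Clifford (1971) multiply out a product of substitution operators, one for each vertex.

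Sergeant-Perthuis (2019) avoids inversion. He proves an intersection theorem for spaces of factorizing functions, by fixing coordinates and by induction on the number of factors, and then identifies the relevant intersection with the complete sets of the graph. Borkar (n.d.) bases a proof of the general theorem on the behaviour of conditional independence under a change of measure. We have not compared that argument with ours in detail.

Ripley and Kelly (1977) define an interaction function recursively on complete configurations and set it equal to one on all others. They then use the multiplicative form of (3.1) to check by induction that its product over subconfigurations is the density. The recursion is thus not new. What Section 3 removes is the construction of the interaction function and the verification of the product formula, for which closure of $\mathscr W$ under addition and subtraction is enough. The same step yields the restricted expansions of $g$, $h$ and $K$, so that the CG theorem needs no second stage.

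## APPENDIX

**Proof of Lemma 2.1.** Conditional independence means that $f(s,t\mid z)=f(s\mid z)f(t\mid z)$ almost everywhere. Multiplication by the marginal density of $z$ gives a factorization of the stated form. Conversely, suppose $f=AB$ almost everywhere. For almost every $z$, the marginal density at $z$ is the product of the integrals of $A(\cdot,z)$ and $B(\cdot,z)$, and is positive and finite. Dividing by it expresses $f(s,t\mid z)$ as a density in $s$ times a density in $t$, which is conditional independence.

If $f=AB$ almost everywhere, then by Fubini's theorem both sides of (2.4) equal

$$A(s,z)A(s',z)B(t,z)B(t',z)$$

for almost every $(s,s',t,t',z)$. The two sides of (2.4) are continuous, and every nonempty open set has positive measure, the finite factors carrying the discrete topology. Hence they agree everywhere. □

## REFERENCES

BESAG, J. (1974). Spatial interaction and the statistical analysis of lattice systems (with discussion). *J. Roy. Statist. Soc. Ser. B* **36** 192–236.

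BORKAR, V. S. (n.d.). A simple proof of the Hammersley–Clifford theorem. *Applicationes Mathematicae*, Online First version.

CLIFFORD, P. (1990). Markov random fields in statistics. In *Disorder in Physical Systems* (G. R. Grimmett and D. J. A. Welsh, eds.) 19–32. Oxford Univ. Press.

GRIMMETT, G. R. (1973). A theorem about random fields. *Bull. London Math. Soc.* **5** 81–84.

HAMMERSLEY, J. M. and CLIFFORD, P. (1971). Markov fields on finite graphs and lattices. Unpublished manuscript.

LAURITZEN, S. L. (1996). *Graphical Models.* Clarendon Press, Oxford.

LAURITZEN, S. L. and WERMUTH, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Ann. Statist.* **17** 31–57.

RIPLEY, B. D. and KELLY, F. P. (1977). Markov point processes. *J. London Math. Soc.* (2) **15** 188–192.

SERGEANT-PERTHUIS, G. (2019). Bayesian/Graphoid intersection property for factorisation models. arXiv:1903.06026.

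SPEED, T. P. (1979). A note on nearest-neighbour Gibbs and Markov probabilities. *Sankhyā Ser. A* **41** 184–197.
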